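# Activized Learning with Few Calls to the Passive Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many times a universal activizer must call the passive algorithm when labels are flipped at a constant but unknown rate. For every VC class, the answer at label budget $n$ is either zero or $\Theta(\log n)$; the construction of Yang and Hanneke (2013) makes order $n^{3/4}$ calls. In the second case, which includes linear separators in the plane, $o(\log n)$ calls cannot guarantee any saving in labels. We also find the exchange rate between calls and labels in this case. Against at least polynomial label complexities, $\kappa\ln\ln n$ calls save a factor of exactly $\coth^2(1/(2\kappa))$. Against power-law learning curves, $K$ calls save a factor of $\Theta(K^2)$.

## 1. Introduction

A convenient way to build an active learning algorithm is to wrap it around a passive one. The wrapper chooses which labels to request, assembles training sets, and hands them to the passive algorithm. Such a method spends two resources: labels and training runs. The theory of these reductions has concentrated on the first.

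Hanneke (2012) showed that, for noise-free learning of a class of VC dimension $d$, a single wrapper reduces every nontrivial passive label complexity by an unbounded factor. This *universal activizer* calls the passive algorithm $d+1$ times. Yang and Hanneke (2013) extended the result to the uniform classification noise of Angluin and Laird (1988). Their method infers clean labels for most of a large sample and then puts noise back in, since the passive algorithm may depend on it. The noise rate is unknown, so they train once for each of order $n^{3/4}$ guesses.

One unknown real number thus raises the number of training runs from a constant to a polynomial. We ask how much of this increase is necessary. We find that $\delta\ln n$ calls suffice, for any $\delta>0$ and any VC class. This order is optimal for every class that needs calls at all, even if the calls are adaptive and their inputs are arbitrary. We know of no earlier lower bound on the number of calls made by an activizer.

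Trying several noise rates and keeping the best outcome is a classical device for simulating statistical queries (Kearns, 1998), and Aslam and Decatur (1998) economize there by spacing the guesses unevenly. In that setting the algorithm comes with a stated tolerance, whereas here nothing is known about its sensitivity. Sample amplification (Axelrod et al., 2020; 2022) asks for one synthetic data set that is close in total variation to a larger genuine one. An activizer may produce several data sets, but it must preserve a very small expected error up to a constant factor, so rare events determine the answer. Our lower bounds use nested star sets, as do those of Balcan et al. (2010) and Hanneke et al. (2024).

Section 2 gives the definitions and outlines the argument. Section 3 adapts two known subroutines. Section 4 presents the meta-algorithm, and Section 5 constructs the hard passive algorithms. Section 6 combines them into the main theorems.

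## 2. Notation and Definitions

Let $\mathbb C$ be a class of classifiers $\mathcal X\to\{-1,+1\}$ with VC dimension $d<\infty$, satisfying the usual measurability conditions (Bousquet et al., 2021). Write $\mathrm{er}(h)$ for the error rate and $\mathrm{er}_S(h)$ for the empirical error on a labeled sequence $S$. For $V\subseteq\mathbb C$, let $V[(x,y)]=\{h\in V:h(x)=y\}$. We write $\mathrm{kl}$ for the binary relative entropy, and put $\sigma(t)=\sqrt{t(1-t)}$.

**Definition 1.** *A distribution $P=(\mathcal D,h^*,\eta)$ in $\mathrm{UniformNoise}(\mathbb C)$ draws $X\sim\mathcal D$ and flips $h^*(X)$ independently with probability $\eta\in[0,1/2)$. We require $\inf_{h\in\mathbb C}\mathcal D(h\ne h^*)=0$.*

This slightly enlarges the model of Yang and Hanneke, who take $h^*\in\mathbb C$. For linear separators, our lower bounds also hold under their requirement. The excess error of a classifier is
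$$\mathcal E(h)=\mathrm{er}(h)-\eta=(1-2\eta)\,\mathcal D(h\neq h^*).$$

A passive algorithm $\mathcal A_p$ maps finite labeled sequences to classifiers. Its learning curve is $e_p(m)=\mathbb E\,\mathcal E(\mathcal A_p(S))$, where $S\sim P^m$.

**Definition 2.** *A meta-algorithm with budget $n$ reads points of an i.i.d. sequence from $P$, requests at most $n$ of their labels, and returns a classifier. It accesses $\mathcal A_p$ only through* calls*, each of which submits any finite labeled sequence $S$ and receives $\mathcal A_p(S)$. It may be randomized and may interleave calls with label requests. It must halt almost surely, having read finitely many points.*

Let $e_a(n)$ be the expected excess error of the meta-algorithm. Let $\Lambda_a(\varepsilon)$ be the least positive integer from which onward $e_a\le\varepsilon$, or $\infty$ if there is none.

**Definition 3.** *An* instance *consists of $\mathcal A_p$, a distribution $P\in\mathrm{UniformNoise}(\mathbb C)$, and a finite function $\Lambda_p$ such that $e_p(m)\le\varepsilon$ whenever $m\ge\Lambda_p(\varepsilon)$. It is* nontrivial *if $\Lambda_p(\varepsilon)=\omega(\ln^k(1/\varepsilon))$ for every $k$, and* polynomially hard *if $\Lambda_p(\varepsilon)\ge(1/\varepsilon)^{\Omega(1)}$. For $c\geq1$, the* speedup *of a meta-algorithm on the instance is*
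$$\mathrm{spd}_c=\liminf_{\varepsilon\to0}\frac{\Lambda_p(\varepsilon)}{\Lambda_a(c\varepsilon)}.$$
*A* universal activizer *has, on every nontrivial instance, $\mathrm{spd}_c=\infty$ for some $c$.*

The last notion is that of Hanneke (2012) and Yang and Hanneke (2013), written in terms of excess error.

**Definition 4** (Hanneke et al., 2024). *In an* infinite star tree *for $\mathbb C$, each node at depth $i\ge0$ carries $i+1$ labeled points and has $i+1$ children. The edge to the $j$th child prescribes these labels with the $j$th one reversed. The labels prescribed along each finite path from the root must be realized by a member of $\mathbb C$.*

Linear separators in the plane have such a tree. The halfplane $\{(x_1,x_2):x_2\le 2ax_1-a^2\}$ contains the point $(t,t^2-r^2)$ exactly when $a\in[t-r,t+r]$, so points can represent closed intervals. Give a node at depth $i$ a family of $i+1$ disjoint closed intervals, all labeled $-1$, and place the intervals of its $j$th child inside the $j$th of them. By compactness, every infinite path is also realized by a halfplane.

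Below, *w.h.p.* means with probability $1-e^{-\Omega(\sqrt n)}$. Asymptotic notation may depend on $P$, $\mathbb C$ and fixed parameters.

### 2.1. Summary of Results

Theorem 1 shows that a class without an infinite star tree needs no calls, and that every other VC class needs $\Theta(\log n)$. Theorem 2 gives the exact speedup available from $\kappa\ln\ln n$ calls on polynomially hard instances. The hard learning curves in these two results have sharp drops. Theorem 3 shows that competing with a power law is cheaper, though still impossible with boundedly many calls.

The upper and lower bounds come from the same comparison. An estimate of $\eta$ from $n$ labels is wrong by $u$ standard errors with probability about $e^{-u^2/2}$. Suppose that in this event the best guess is still wrong by $\theta u$ standard errors. A genuine sample of size $sn$ deviates that far with probability about $e^{-s\theta^2u^2/2}$. If $s\theta^2<1$, the second probability is the larger, so whatever the passive algorithm does on such samples is already counted in its expected error. If $s\theta^2>1$, it can behave badly on them at little cost to itself.

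The guesses therefore need a fixed *relative* accuracy, and should be spaced geometrically around the estimate. They must extend to about $\sqrt{\ln(1/\varepsilon)}$ standard errors. This takes order $\ln\ln(1/\varepsilon)$ guesses. On a nontrivial instance that quantity is $o(\ln n)$ at the relevant budgets, but it admits no smaller common bound.

## 3. Inferring Labels and Selecting Classifiers

Subroutine 1 is a version of the shattering method of Hanneke (2012). That method produces $d+1$ candidate labelings. For an exact count of calls we need a single one, which we obtain by fixing in advance how often it may abstain.

> **Subroutine 1.** Input: budget $n$ and $\alpha\in(0,1)$. Output: $g:\mathcal X\to\{-1,0,+1\}$.
>
> 1. Request a labeled sample $S$ of size $n$. Let $V=\{h\in\mathbb C:\mathrm{er}_S(h)\le\min_{h'\in\mathbb C}\mathrm{er}_S(h')+n^{-1/4}\}$.
> 2. For $k=0,\dots,d$, draw $n$ fresh unlabeled $k$-tuples. Let $f_k(H)$ be the fraction of them shattered by $H$. (The empty tuple is shattered iff $H\ne\emptyset$.)
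> 3. Put $g_k(x)=y$ if $y$ is the unique label with $f_k(V[(x,y)])>\frac23f_k(V)$. Otherwise put $g_k(x)=0$.
> 4. Return the first $g_k$ that vanishes on at most a $3\alpha/4$ fraction of $n$ fresh points, or $g\equiv0$ if there is none.

**Lemma 1.** *For fixed $\alpha$ and $P\in\mathrm{UniformNoise}(\mathbb C)$, w.h.p. $\mathcal D(g=-h^*)=0$ and $\mathcal D(g=0)\le\alpha$.*

*Proof.* Let $B_t=\{h\in\mathbb C:\mathcal E(h)\le t\}$ and $r=n^{-1/4}$. By the inequality of Vapnik and Chervonenkis (1971), w.h.p. $|\mathrm{er}_S-\mathrm{er}|\le r/4$ throughout $\mathbb C$. Then $B_{r/2}\subseteq V\subseteq B_{2r}$.

Let $\partial_k$ be the set of $k$-tuples shattered by $B_t$ for every $t>0$, and let $\mu_k=\mathcal D^k(\partial_k)$. Since $\mu_0=1$ and $\mu_{d+1}=0$, there is a least $k^*\le d$ with $\mu_{k^*+1}=0$.

Fix $k\le k^*$. The probability that $B_{2r}$ shatters a random $k$-tuple decreases to $\mu_k>0$. By Hoeffding's inequality, w.h.p. the fraction of sampled tuples in $\partial_k$ exceeds both $\frac23f_k(V)$ and $\mu_k/2$.

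Any labeling of a tuple in $\partial_k$ is realized by classifiers $h_j\in\mathbb C$ with $\mathcal E(h_j)\le2^{-j}$. By Borel–Cantelli, for almost every $x$ these eventually lie in $V[(x,h^*(x))]$. Hence, for almost every $x$, that set shatters all the sampled tuples in $\partial_k$, and $h^*(x)$ passes the test in Step 3. This gives $\mathcal D(g_k=-h^*)=0$.

If $g_k(x)=0$ at such an $x$, both labels pass the test. Then at least a fraction $f_k(V)/3\ge\mu_k/6$ of the sampled tuples $S_i$ are such that $V$ shatters $(S_i,x)$. Therefore
$$\mathcal D(g_k=0)\le\frac6{\mu_k}\cdot\frac1n\sum_{i=1}^n\mathcal D\{x:B_{2r}\text{ shatters }(S_i,x)\}.$$
For $k=k^*$, the summands are i.i.d. with mean tending to $\mu_{k^*+1}=0$, so w.h.p. the right side is at most $\alpha/2$. By Hoeffding's inequality again, Step 4 w.h.p. selects some $k\le k^*$ with $\mathcal D(g_k=0)\le\alpha$. □

The second subroutine is the tournament of Yang and Hanneke (2013), run sequentially and with a finite scan.

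> **Subroutine 2.** Input: budget $n$ and classifiers $h_1,\dots,h_N$.
>
> Start with $h_1$ as champion and compare the champion with each other classifier in turn. In a comparison, scan up to $\lceil e^n\rceil$ fresh points for $\lfloor n/N\rfloor$ on which the two disagree. If they are found, request their labels and keep the classifier with fewer mistakes. Otherwise keep the champion. Return the last champion $\hat h$.

**Lemma 2.** *If $N=O(\ln^2n)$, then w.h.p. $\mathcal E(\hat h)\le(1+o(1))\min_j\mathcal E(h_j)+e^{-\sqrt n}$, uniformly over the input classifiers.*

*Proof.* Let $h$ and $h'$ be the winner and loser of a comparison, and let $\Delta=\mathcal D(h\ne h')$. If $\Delta\le e^{-n/2}$, their excess errors differ by at most $e^{-n/2}$. Otherwise, w.h.p. the scan succeeds and estimates the error rates on the disagreement region to within $n^{-1/5}$. Then
$$\mathcal E(h)-\mathcal E(h')\le2n^{-1/5}\Delta\le\frac{2n^{-1/5}}{1-2\eta}\big(\mathcal E(h)+\mathcal E(h')\big).$$
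Each comparison thus loses at most a factor $1+O(n^{-1/5})$ and an additive $e^{-n/2}$. There are fewer than $N$ comparisons. □

## 4. An Active Meta-algorithm with Few Calls

**Re-noising on a Schedule.** A *schedule* is a list of pairs $(z_j,m_j)$, $1\le j\le N$. Call $j$ uses $m_j$ examples and a noise rate $z_j$ standard errors from the estimate. We condition the artificial noise to be typical for that rate, which bounds its likelihood ratio against genuine noise pointwise.

> **Meta-Algorithm 1.** Input: $\mathcal A_p$ and $n$. Parameters: $\beta\in(0,\frac1{10}]$, $s\ge1$, $w\ge2$, and a schedule with all $m_j\le\lceil sn\rceil$.
>
> 1. Obtain $g$ from Subroutine 1 with budget $\lfloor\beta n\rfloor$ and $\alpha=\beta/(4s)$.
> 2. Among $2n$ fresh points, request the labels of the first $\ell=\lfloor(1-4\beta)n\rfloor$ with $g\ne0$. Let $\hat\eta$ be the fraction that disagree with $g$.
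> 3. Draw a sequence $U$ of $\lceil sn\rceil$ fresh points. Request the labels of those with $g=0$.
> 4. For each $j$, let $\eta_j=\hat\eta+z_j\sigma(\hat\eta)/\sqrt n$, clipped to $[0,1]$. Form $R_j$ from the first $m_j$ points of $U$. Those with $g=0$ keep their requested labels. The other $M_j$ receive the labels of $g$, flipped independently with probability $\eta_j$, conditioned on the number $F$ of flips satisfying $|F-M_j\eta_j|\le w\sigma(\eta_j)\sqrt{M_j}$.
> 5. Request a fresh labeled sample $R_0$ of size $\lfloor\beta n\rfloor$.
> 6. Return the output of Subroutine 2 on $\mathcal A_p(R_0),\dots,\mathcal A_p(R_N)$ with budget $\lfloor\beta n\rfloor$.
>
> Abort with an arbitrary classifier if Step 2 finds too few points or Step 3 needs more than $\beta n$ labels.

The method uses at most $n$ labels and $N+1$ calls. At the finitely many budgets where a parameter choice below is invalid or needs too many calls, we return an arbitrary classifier.

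**Lemma 3.** *Fix $\beta$, $s$ and $P\in\mathrm{UniformNoise}(\mathbb C)$. Suppose $N=O(\ln^2n)$ and $|z_j|\le n^{1/4}$. For large $n$ there is a random variable $\xi$ satisfying*
$$\mathbb P(|\xi|\ge u)\le2e^{-(1-5\beta)u^2/2}\qquad(u\ge0)\tag{1}$$
*such that, with $t_j=\sqrt{m_j/n}\,|z_j-\xi|$,*
$$e_a(n)\le\frac{1+o(1)}{1-w^{-2}}\;\mathbb E\min\Big\{e_p(\lfloor\beta n\rfloor),\ \min_je^{(1+o(1))(t_j^2/2+wt_j)}e_p(m_j)\Big\}+e^{-\Omega(\sqrt n)}.$$
*The $o(1)$ terms are deterministic and uniform in $j$.*

*Proof.* Condition on a function $g$ satisfying Lemma 1. Then w.h.p. there is no abort. We may therefore analyze the version that scans as far as needed in Step 2 and always completes Step 3. In this version $\ell\hat\eta\sim\mathrm{Binomial}(\ell,\eta)$, independently of $U$, its labels, and $R_0$.

If $\eta=0$, every $\eta_j$ is $0$ and $R_j\sim P^{m_j}$. The claim follows from Lemma 2 with $\xi=0$.

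Suppose $\eta>0$, and let $W=\ell\,\mathrm{kl}(\hat\eta\|\eta)$. Chernoff's bound gives $\mathbb P(W\ge t)\le2e^{-t}$. Define $\xi=\sqrt n(\eta-\hat\eta)/\sigma(\hat\eta)$ when $W\le\sqrt n$, and $\xi=0$ otherwise. On the event $W\le\sqrt n$, Pinsker's inequality gives $|\hat\eta-\eta|=O(n^{-1/4})$. A Taylor expansion then gives $W=(1-4\beta+o(1))\xi^2/2$, which proves (1).

On the same event, $\eta_j-\eta=(z_j-\xi)\sigma(\hat\eta)/\sqrt n=O(n^{-1/4})$. Take any flip pattern permitted in Step 4. The logarithm of the ratio of its probabilities at rates $\eta_j$ and $\eta$ is
$$M_j\,\mathrm{kl}(\eta_j\|\eta)+(F-M_j\eta_j)\ln\frac{\eta_j(1-\eta)}{\eta(1-\eta_j)}\le(1+o(1))\big(t_j^2/2+wt_j\big).$$
The conditioning event has probability at least $1-w^{-2}$, by Chebyshev's inequality.

Unconditioned flips at rate $\eta$ would give $R_j$ exactly the law $P^{m_j}$, because $g=h^*$ almost everywhere on $\{g\ne0\}$. So, given $g$ and $\hat\eta$, the density of $R_j$ with respect to $P^{m_j}$ is at most
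$$(1-w^{-2})^{-1}e^{(1+o(1))(t_j^2/2+wt_j)}.$$
The conditional expectation of $\mathcal E(\mathcal A_p(R_j))$ is at most this factor times $e_p(m_j)$. Finally, the conditional expectation of a minimum is at most the minimum of the conditional expectations. Apply Lemma 2 and average over $\hat\eta$. □

**A Geometric Schedule.** Write $s^*(\kappa)=\coth^2(1/(2\kappa))$ for $\kappa>0$, and $s^*(0)=1$. This function increases continuously from $1$ to $\infty$.

**Lemma 4.** *Let $\kappa>0$ and $1\le s<s^*(\kappa)$. Let $T=T(n)\to\infty$ with $T\le n^{1/3}$. There is a meta-algorithm that makes at most $\kappa\ln T$ calls for large $n$ and satisfies, for every $\mathcal A_p$, every $P\in\mathrm{UniformNoise}(\mathbb C)$, and all large $n$,*
$$e_a(n)\le(1+o(1))\,e_p(\lceil sn\rceil)+e^{-T}.$$

*Proof.* Choose $r$ with $\ln r>1/\kappa$ such that $\theta=\frac{r-1}{r+1}=\tanh(\frac12\ln r)$ satisfies $s\theta^2<1$. Choose $\beta\le\frac1{10}$ and $\rho$ with $s\theta^2<\rho<1-5\beta$. Put $w=\lceil(\ln T)^{1/5}\rceil$ and $m_j=\lceil sn\rceil$ for all $j$.

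Let the $z_j$ be the multiples of $w^{-2}$ in $[-w^2,w^2]$, together with the points $\pm w^2r^i$ for $1\le i\le\lceil\ln(3\sqrt T)/\ln r\rceil$. The number of calls is $(1+o(1))\ln T/\ln r$, which is eventually at most $\kappa\ln T$. Split the expectation in Lemma 3 into three ranges.

If $|\xi|\le w^2$, some $t_j$ is $O(w^{-2})$. The corresponding exponential factor is $1+o(1)$.

If $w^2<|\xi|\le3\sqrt T$, some $z_j$ satisfies $|z_j-\xi|\le\theta|\xi|$. Then $wt_j=O(\xi^2/w)$, so the factor is at most $e^{\rho\xi^2/2}$ for large $n$. By (1), $\mathbb E[e^{\rho\xi^2/2};\,|\xi|>w^2]\to0$. This range contributes $o(1)\,e_p(\lceil sn\rceil)$.

The range $|\xi|>3\sqrt T$ has probability at most $2e^{-9T/4}$, and the minimum is always at most $1$. □

**A Schedule for Power Laws.** Against a power law, unlikely values of $\xi$ can be served by smaller samples, which tolerate coarser guesses.

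**Lemma 5.** *For each integer $K\ge1$ there is a meta-algorithm with at most $K$ calls and the following property. If $\gamma>0$ and $e_p(m)\le m^{-\gamma}$ for all large $m$, then $e_a(n)\le(c_\gamma K^2n)^{-\gamma}$ for all large $n$. The constant $c_\gamma>0$ depends only on $\gamma$.*

*Proof.* For $K<10$, make one call on $n$ genuine examples. Otherwise let $I$ be the largest integer with $10\cdot2^I\le K$, and take $\beta=\frac1{10}$, $w=2$ and $s=4^I$. For $i=0,\dots,I$, include the pairs $(z,4^{I-i}n)$ for all multiples $z$ of $2^{i-I}$ in $[-i-1,i+1]$. The number of calls is
$$1+\sum_{i=0}^I\big(2(i+1)2^{I-i}+1\big)\le10\cdot2^I.$$
If $i\le|\xi|<i+1$ with $i\le I$, some pair at level $i$ has $t_j\le\frac12$, and so has exponential factor at most $e^2$. If $|\xi|\ge I+1$, use $R_0$. Lemma 3 gives
$$\limsup_n n^\gamma e_a(n)\le\frac83\Big(e^2\sum_{i=0}^Ie^{-i^2/4}4^{\gamma(i-I)}+10^\gamma e^{-(I+1)^2/4}\Big)\le C_\gamma4^{-\gamma I}.$$
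The claim follows since $4^I\ge K^2/400$. □

## 5. Passive Algorithms That Are Hard to Activize

Fix an infinite star tree for $\mathbb C$ and a meta-algorithm making at most $K(n)$ calls. We build a passive algorithm that can correct one mistake which label requests are unlikely to find. It makes the correction only when the noise level of its input is close to the true rate. The construction is repeated at infinitely many budgets.

**One Stage.** A stage consists of a passive algorithm $\mathcal A$, a node $v$, and a distribution $(\mathcal D,h,\eta)$. Here $\eta\in(\frac18,\frac38)$, the marginal $\mathcal D$ is supported on the points of the proper ancestors of $v$, and $h\in\mathbb C$ realizes the path to $v$. Stage $0$ is any stage with $v$ at depth one.

To extend a stage, take a cutoff $L$, a budget $n$, and a mass $p$. Let $b=2(n+1)$, and suppose $bp<1$. Choose a descendant $v'$ of $v$ carrying more than $b$ points, and call its first $b$ points $x_1,\dots,x_b$. Let $h_1,\dots,h_b\in\mathbb C$ realize the paths to the first $b$ children of $v'$, and let $h_0\in\mathbb C$ realize the path to child $b+1$.

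All these classifiers agree with $h$ on the support of $\mathcal D$. Among $x_1,\dots,x_b$, the classifier $h_i$ differs from $h_0$ exactly at $x_i$. In particular, the $x_i$ are distinct and lie outside the support of $\mathcal D$. Put
$$\mathcal D'=(1-bp)\mathcal D+p\sum_{i=1}^b\delta_{x_i}.$$

Let $\mathcal A^0$ agree with $\mathcal A$ on inputs of size at most $L$ and return $h_0$ on all others. The *reference run* is the run of the meta-algorithm with budget $n$, passive algorithm $\mathcal A^0$, and distribution $(\mathcal D',h_0,\eta)$. The *offset* of an input $S$ is $z(S)=\sqrt n\,(\mathrm{er}_S(h_0)-\eta)$, taken to be $0$ for empty $S$.

Now choose a shift $u$, a width $a>0$, and a size $m_0>L$, such that $\eta'=\eta+u/\sqrt n\in(\frac18,\frac38)$. The reference run does not depend on these choices. Define
$$G=\{S:\ |S|\ge m_0,\ |z(S)-u|\le a\}.$$
For $1\le i\le b$, let $\mathcal A^i$ return $h_i$ on $G$ and agree with $\mathcal A^0$ elsewhere, and let $P^i=(\mathcal D',h_i,\eta')$. With the $i$th child of $v'$, these form a new stage. Its distribution is within total variation $bp+|u|/\sqrt n$ of the old one, and its learning curve satisfies
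$$e_p(m)\le p\cdot\mathbb P_{S\sim(P^i)^m}(S\notin G)\qquad(m>L).\tag{2}$$
Moreover, under $(P^i)^m$, the count $m\,\mathrm{er}_S(h_0)$ is binomial with success probability $\eta'+(1-2\eta')p$.

**Lemma 6.** *Suppose that, with probability at least $\pi>0$, no call of the reference run has $|z(S)-u|\le a$. Then for some $i$, the stage $(\mathcal A^i,P^i)$ has*
$$e_a(n)\ge\frac{\pi p}{16}\exp\Big\{-n\,\mathrm{kl}(\eta\|\eta')-\frac{8|u|}{\sqrt\pi}\Big\}.$$

*Proof.* Call the event in the statement $E$. By padding, assume that exactly $n$ distinct examples have their labels requested. Given the unlabeled data and the internal randomness, the run is a function of $n$ independent flip indicators.

Under rate $\eta$, the log-likelihood ratio of rate $\eta$ to rate $\eta'$ has mean $n\,\mathrm{kl}(\eta\|\eta')$. Its variance is at most $25u^2$, because the derivative of $\ln\frac t{1-t}$ is at most $64/7$ on $[\frac18,\frac38]$. By Chebyshev's inequality, it exceeds its mean by more than $8|u|/\sqrt\pi$ with probability at most $\pi/2$. Hence, in the run with $\mathcal A^0$ and $(\mathcal D',h_0,\eta')$,
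$$\mathbb P(E)\ge\frac\pi2\exp\{-n\,\mathrm{kl}(\eta\|\eta')-8|u|/\sqrt\pi\}.$$

Say that this run *finds* $i$ if it requests a label at $x_i$, or if its output agrees with $h_i$ on all of $x_1,\dots,x_b$. It finds at most $n+1=b/2$ indices. So there is a fixed $i$ such that, with probability at least $\mathbb P(E)/2$, the event $E$ holds and $i$ is not found.

Couple this run with the run on $(\mathcal A^i,P^i)$, using the same points, flips and internal randomness. On the event just described, the two runs receive identical labels and identical answers to calls. Their common output disagrees with $h_i$ on mass at least $p$, so its excess error under $P^i$ is at least $(1-2\eta')p\ge p/4$. □

**Infinitely Many Stages.** Let stage $k$ extend stage $k-1$ with cutoff $L_k$, budget $n_k$, and the index $i$ given by Lemma 6. Start with $L_1=0$. Denote its learning curves by $e_a^{(k)}$ and $e_p^{(k)}$.

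**Lemma 7.** *Suppose each extension can be made with arbitrarily large $n$, and that $bp+|u|/\sqrt n\to0$ as $n$ grows. After stage $k$, choose $L_{k+1}>L_k$ sufficiently large, and then choose any $\tau_k>0$. If the subsequent budgets are sufficiently large, the stages converge to a passive algorithm and a distribution in $\mathrm{UniformNoise}(\mathbb C)$ such that, for every $k$,*
$$e_a(n_k)\ge\tfrac12e_a^{(k)}(n_k),\qquad e_p(m)\le e_p^{(k)}(m)+\tau_k\quad(m\le L_{k+1}).$$

*Proof.* The meta-algorithm halts. We can therefore choose $L_{k+1}$ so that, except with probability $e_a^{(k)}(n_k)/4$, its run on stage $k$ with budget $n_k$ reads only the first $L_{k+1}$ examples and makes only calls of size at most $L_{k+1}$. Later stages do not change the passive algorithm on inputs of these sizes. This also defines the limiting passive algorithm.

Require the total variation distances of all later extensions to sum to at most $\zeta_k$, where
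$$(L_{k+1}+2)\zeta_k\le\min\{\tau_k,\ e_a^{(k)}(n_k)/4\}.$$
Allotting $2^{k-j}\zeta_k$ to stage $j>k$ places only finitely many constraints on each stage.

The distributions then converge to some $(\mathcal D,h^*,\eta)$, where $\eta\le\frac38$ and $h^*$ takes the labels prescribed along the chosen infinite path. The targets of the stages lie in $\mathbb C$ and converge to $h^*$ in $\mathcal D$-measure. So the limit is in $\mathrm{UniformNoise}(\mathbb C)$.

The first $L_{k+1}$ examples under stage $k$ and under the limit can be coupled to agree except with probability $L_{k+1}\zeta_k$. The excess error of any classifier changes by at most $2\zeta_k$. Both inequalities follow. □

**Lemma 8.** *Let $\kappa\ge0$. Suppose that, along an infinite set of budgets, $T=T(n)\to\infty$, $T=o(n)$, and $K(n)\le(\kappa+o(1))\ln T$. Then there is an instance with $\mathrm{spd}_c\le s^*(\kappa)$ for every $c$. It is nontrivial if $T=n^{o(1)}$, and polynomially hard if $T=O(\ln n)$.*

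*Proof.* At stage $k$, put $s=s^*(\kappa)+1/k$. Choose $\theta$ with $s^{-1/2}<\theta<s^*(\kappa)^{-1/2}$, and let $\lambda=\ln\frac{1+\theta}{1-\theta}$. Then $s\theta^2>1$ and $\kappa\lambda<1$. Take a large budget $n$ from the given set, with $p=n^{-2}$ and $m_0=\lceil sn\rceil$.

Draw $u$ independently of the reference run, with a uniform sign and with $\ln|u|$ uniform on $[\ln\ln T,\frac12\ln T]$. For fixed $z$, the condition $|z-u|\le\theta|u|$ determines the sign of $u$ and confines $\ln|u|$ to an interval of length $\lambda$. So some call of the reference run satisfies this condition with probability at most
$$\frac{K(n)\lambda}{\ln T-2\ln\ln T}\le\kappa\lambda+o(1).$$
By averaging, some fixed $u$ with $\ln T\le|u|\le\sqrt T$ satisfies the hypothesis of Lemma 6 with $a=\theta|u|$ and $\pi=(1-\kappa\lambda)/2$.

Let $J=u^2/(2\eta(1-\eta))$. Then $J\to\infty$ and $J\le5T$. Since $u=o(\sqrt n)$, Lemma 6 and a Taylor expansion give
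$$e_a^{(k)}(n)\ge p\,e^{-(1+o(1))J}.$$
Since $p=o(a/\sqrt n)$, inequality (2) and Chernoff's bound give, for all $m\ge m_0$,
$$e_p^{(k)}(m)\le2p\,e^{-(1-o(1))s\theta^2J}.$$

Fix $\rho\in(1,s\theta^2)$ and put $\varepsilon_k=pe^{-\rho J}$, with $\varepsilon_0=\infty$. Choose $n=n_k$ so large that, writing $m_k=m_0$,
$$e_a^{(k)}(n_k)>2k\varepsilon_k,\qquad \sup_{m\ge m_k}e_p^{(k)}(m)\le\varepsilon_k/2,\qquad p\le\varepsilon_{k-1}/2.$$
Apply Lemma 7 with $L_{k+1}\ge m_k$ and $\tau_k=\varepsilon_k/2$.

In the limit, $e_p(m)\le\varepsilon_k$ for $m_k\le m\le L_{k+1}$. By (2), also $e_p(m)\le\varepsilon_{j-1}$ for $L_j<m\le L_{j+1}$. Hence $e_p(m)\le\varepsilon_k$ for all $m\ge m_k$, and we may set $\Lambda_p(\varepsilon)=m_k$ on $[\varepsilon_k,\varepsilon_{k-1})$.

For $k\ge c$ we have $e_a(n_k)>c\varepsilon_k$, so $\Lambda_a(c\varepsilon_k)>n_k$. Thus $\mathrm{spd}_c\le\lim_k m_k/n_k=s^*(\kappa)$. Finally, on $[\varepsilon_k,\varepsilon_{k-1})$ we have $\Lambda_p(\varepsilon)\ge n_k$ and
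$$\ln(1/\varepsilon)\le2\ln n_k+5(s^*(\kappa)+1)T(n_k).$$
This gives the last two claims. □

These passive algorithms are tailored to $P$, as the definition of a universal activizer permits. They can also be made into proper agnostic PAC learners. Replace $\mathcal A_p(S)$ by an empirical risk minimizer whenever its empirical error exceeds the minimum by more than $|S|^{-1/4}$. By uniform convergence, this raises $e_p(m)$ by at most $e^{-\Omega(\sqrt m)}$, which is negligible in the applications below. A meta-algorithm can perform the replacement itself, so the lower bounds persist.

## 6. Main Results: The Number of Calls Needed to Activize

**Theorem 1.** *Let $\mathbb C$ be a VC class.*

*(a) If $\mathbb C$ has no infinite star tree, it has a universal activizer that makes no calls.*

*(b) Otherwise, it has a universal activizer with at most $K(n)$ calls if and only if*
$$\liminf_{n\to\infty}\frac{K(n)}{\ln n}>0.$$
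*When the condition holds, one can achieve $\mathrm{spd}_c=\infty$ for every $c>1$ on all nontrivial instances. When it fails, every meta-algorithm with at most $K(n)$ calls has a nontrivial instance on which $\mathrm{spd}_c\le1$ for every $c$.*

*Proof.* We begin with (b). Suppose $K(n)\ge\delta\ln n$ for large $n$. For each $i\ge1$, choose $\kappa_i$ with $s^*(\kappa_i)>8^i$, and let $\delta_i=\min\{\frac13,\delta2^{-i}/\kappa_i\}$. Let $\mathcal M_i$ be the meta-algorithm of Lemma 4 for $\kappa_i$, $s=8^i$ and $T(n)=n^{\delta_i}$.

Given $n$, run $\mathcal M_i$ with budget $\lfloor n/2^{i+1}\rfloor$ for each $i\le\ln n$ whose schedule needs at most $\delta2^{-i}\ln n$ calls. Select among the outputs by Subroutine 2 with budget $\lfloor n/2\rfloor$. This uses at most $n$ labels and $\delta\ln n$ calls. Each fixed $i$ is included for all large $n$, so
$$e_a(n)\le(1+o(1))\sup_{m\ge4^{i-1}n}e_p(m)+e^{-\Omega(n^{\delta_i})}.$$
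On a nontrivial instance, the right side is at most $(1+o(1))\varepsilon$ for all $n\ge\Lambda_p(\varepsilon)/4^{i-1}$. Hence $\mathrm{spd}_c\ge4^{i-1}$ for every $c>1$ and every $i$.

Conversely, suppose $K(n)=o(\ln n)$ along a subsequence. Define $T$ there by $\ln T=\sqrt{(K(n)+1)\ln n}$. Then $T\to\infty$, $T=n^{o(1)}$ and $K(n)=o(\ln T)$. Lemma 8 with $\kappa=0$ gives the required instance.

For (a) we use a theorem of Hanneke et al. (2024). If $\mathbb C$ has no infinite star tree, there is an active learner that uses $q$ labels and a prespecified finite number $M=M(q)$ of unlabeled points, and has expected error $e^{-\Omega(q)}$ on every distribution with $\inf_{h\in\mathbb C}\mathrm{er}(h)=0$. The constants may depend on the distribution. We simulate this learner with $q=\lfloor\sqrt n\rfloor$, removing the noise by voting within the cells of a fine partition, an idea used by Hanneke and Yang (2015).

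Let $\zeta=e^{-n}/(M(q+1))$. Draw an unlabeled sample, and let $H\subseteq\mathbb C$ contain one classifier for each labeling of it realized by $\mathbb C$. For a sample size depending only on $d$ and $\zeta$, uniform convergence makes $H$ a $\zeta$-cover of $\mathbb C$ with probability at least $1-\zeta$. In that case some $h\in H$ has $\mathcal D(h\ne h^*)\le2\zeta$.

For each of the learner's $M$ points $X$, scan fresh data for $q$ companions on which every member of $H$ takes the same value as at $X$. There are finitely many cells, so the scans end almost surely. Given $H$, each companion has marginal law $\mathcal D$. Except with probability $3e^{-n}$, therefore, $h=h^*$ on all $M(q+1)$ points, and each point has the same clean label as its companions.

Answer each of the learner's requests by the majority label of the companions. This takes at most $q^2\le n$ labels, and w.h.p. every answer is correct. Thus $e_a(n)=e^{-\Omega(\sqrt n)}$ and $\Lambda_a(\varepsilon)=O(\ln^2(1/\varepsilon))$. This is $o(\Lambda_p(\varepsilon))$ on every nontrivial instance. □

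**Theorem 2.** *Let $\mathbb C$ be a VC class, and suppose $K(n)/\ln\ln n\to\kappa\in(0,\infty)$.*

*(a) For every $s<\coth^2(1/(2\kappa))$, some meta-algorithm with at most $K(n)$ calls has $\mathrm{spd}_c\ge s$ for every $c>1$ on every polynomially hard instance.*

*(b) If $\mathbb C$ has an infinite star tree, every meta-algorithm with at most $K(n)$ calls has a polynomially hard instance on which $\mathrm{spd}_c\le\coth^2(1/(2\kappa))$ for every $c$.*

*Proof.* For (a), assume $s\ge1$ and choose $\kappa'<\kappa$ with $s<s^*(\kappa')$. Apply Lemma 4 with $\kappa'$ and $T=\ln n\cdot\ln\ln n$. The number of calls is eventually at most $K(n)$. The term $e^{-T}$ decays faster than every power of $n$, so on a polynomially hard instance $e_a(n)\le(1+o(1))\varepsilon$ for all $n\ge\Lambda_p(\varepsilon)/s$. Part (b) is Lemma 8 with $T=\ln n$. □

**Theorem 3.** *Let $\mathbb C$ be a VC class and $K\ge1$ an integer.*

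*(a) Some meta-algorithm with at most $K$ calls turns every bound $e_p(m)\le m^{-\gamma}$, $\gamma>0$, into $e_a(n)\le(c_\gamma K^2n)^{-\gamma}$ for all large $n$.*

*(b) Suppose $\mathbb C$ has an infinite star tree and $\gamma>1$. For every meta-algorithm with at most $K$ calls, there are $\mathcal A_p$ and $P\in\mathrm{UniformNoise}(\mathbb C)$ such that $e_p(m)\le m^{-\gamma}$ for all $m\geq1$, while $e_a(n)\ge(CK^2n)^{-\gamma}$ for infinitely many $n$. Here $C$ is an absolute constant.*

*Proof.* Part (a) is Lemma 5. For (b), use at every stage
$$m_0=16K^2n,\qquad p=\tfrac12m_0^{-\gamma},\qquad a=\frac{\sqrt\gamma}{2K}.$$
Since $\gamma>1$, we have $bp\to0$.

For $u$ uniform on $[-\sqrt\gamma,\sqrt\gamma]$, each call of the reference run has $|z(S)-u|\le a$ with probability at most $1/(2K)$. So Lemma 6 applies to some fixed $u$ with $\pi=\frac12$. Using $n\,\mathrm{kl}(\eta\|\eta')\le u^2/(\eta'(1-\eta'))\le10\gamma$, we obtain
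$$e_a^{(k)}(n)\ge\frac p{32}e^{-22\gamma}.$$

For $L_k<m<m_0$, inequality (2) gives $e_p^{(k)}(m)\le p\le\frac12m^{-\gamma}$. For large $n$ we have $p\le a/(2\sqrt n)$. So for $m\ge m_0$, inequality (2) and Hoeffding's inequality give
$$e_p^{(k)}(m)\le2p\,e^{-ma^2/(2n)}=2p\,e^{-2\gamma m/m_0}\le p\,(m/m_0)^{-\gamma}=\tfrac12m^{-\gamma}.$$
Apply Lemma 7 with $\tau_k=\frac12L_{k+1}^{-\gamma}$. In the limit, $e_p(m)\le m^{-\gamma}$ for every $m$, and $e_a(n_k)\ge\frac1{128}(16e^{22}K^2n_k)^{-\gamma}$ for every $k$. □

## 7. Conclusions

The search over noise rates in activized learning can be shortened exponentially, but it cannot be removed. Without noise, $d+1$ calls suffice for universal activization. With an unknown noise rate, a VC class needs either no calls or $\Theta(\log n)$, and Theorems 2 and 3 give the savings that smaller numbers of calls can guarantee.

The lower bounds treat the passive algorithm as a black box, and the upper bounds do not limit computation outside the calls. It remains open whether the same call counts can be attained efficiently for classes such as linear separators.
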